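# Robust stochastic dominance constraints at all thresholds: optimality conditions with a tail multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract** Dentcheva and Ruszczyński obtained optimality conditions for a robust second order dominance constraint after restricting it to a compact interval of thresholds. We treat the unrestricted constraint, for which their multiplier rule is false. We correct the rule by adding one tail functional, with one scalar multiplier, and by allowing an infinite measure on the thresholds. The set of probability measures must be convex and weakly compact, but need not have a dominating measure. For convex problems the new conditions are always sufficient. They are necessary if some feasible decision satisfies strictly those inequalities that can be strict at all, and we give an exact criterion for their necessity. In $\mathcal L_p$, for benchmarks that are unbounded below under every admissible measure, the tail constraint is the weakest convex monotone constraint that repairs the rule. For nonconvex problems we obtain necessary conditions when the linearized problem is qualified and the linearization error is also small in the tail.

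**Keywords** Stochastic dominance constraints · Distributional robustness · Constraint qualification · Singular multipliers · Semi-infinite optimization

**Mathematics Subject Classification** 90C15 · 90C34 · 90C46 · 90C48 · 60E15

## 1 Introduction

Second order stochastic dominance expresses the unanimous preference of risk-averse decision makers. Its robust version, due to Dentcheva and Ruszczyński [6], also asks for unanimity over a set $\mathcal Q$ of probability measures. One writes $X\succeq^{\mathcal Q}_{(2)}Y$ if

$$\mathbb E_P[(\eta-X)_+]\le \mathbb E_P[(\eta-Y)_+]\qquad\forall\,\eta\in\mathbb R,\ \forall\,P\in\mathcal Q. \tag{1}$$

Given a benchmark $Y$, random outcomes $G(z)$ and $H(z)$, and a risk functional $\varphi$, this leads to the problem

$$\text{minimize }\ \varphi(H(z))\quad\text{subject to}\quad G(z)\succeq^{\mathcal Q}_{(2)}Y,\quad z\in Z_0. \tag{2}$$

The main theorem of [6] concerns a relaxation of (2). The threshold $\eta$ is confined to a compact interval, on which some decision must satisfy all the inequalities strictly. This device goes back to [5], and the recent conditions of [7] use its quantile counterpart. Another remedy is to add a tolerance to the inequalities, as in [11]. Work on moment and Wasserstein sets [10, 14, 17] concentrates on approximation. For a single measure, the unrestricted constraint has been treated in special models, such as finite scenario models [19] and complete markets [21].

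The relaxation discards the worst outcomes, and their probability need not be small. For a $\chi^2$-ball of radius $\varepsilon$ around $P_0$, the hypothesis of [6] excludes every threshold with $P_0[Y<\eta]\le\varepsilon/(1+\varepsilon)$.

We derive optimality conditions for (2) itself, for convex and weakly compact $\mathcal Q$. There is a critical level $\eta_*\ge-\infty$ at and below which strict robust inequality is impossible. We represent the constraints near and below that level by one convex functional $\tau$.

- Theorem 1 characterizes the solutions of convex problems, assuming strict feasibility only above $\eta_*$. It also determines exactly when multipliers exist. It contains [6, Thm. 1] and covers Wasserstein balls of order greater than one, or of order one on a compact set.
- Theorem 2 shows, in $\mathcal L_p$ with $\eta_*=-\infty$, that the tail constraint cannot be weakened.
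- Theorem 3 extends the nonconvex result [6, Thm. 3], under a differentiability assumption that controls the tail.

The functional $\tau$ depends on a strictly dominating variable, called a centre. For constant centres we compute $\tau$ in several standard models. We claim no closed form in general.

Throughout, $(\Omega,\mathcal F,P_0)$ is a probability space, $p\in[1,\infty)$, $1/p+1/q=1$, and $\mathcal L_p=\mathcal L_p(\Omega,\mathcal F,P_0)$. We write $\mathbb E=\mathbb E_{P_0}$, $\langle Q,V\rangle=\int V\,dQ$ and $x\wedge y=\min(x,y)$. The half-line $(-\infty,\infty]$ has its order topology.

## 2 The critical level and the tail functional

Let $\mathcal L$ be a vector lattice of real functions on $\Omega$ that contains the constants and generates $\mathcal F$. Measures that integrate all of $\mathcal L$ carry the weak topology induced by the maps $Q\mapsto\langle Q,V\rangle$, $V\in\mathcal L$. **We assume that $\mathcal Q$ is a nonempty convex set of such probability measures, compact in this topology.** Two cases are of particular interest.

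**(A)** $\mathcal L=\mathcal L_p$, and the densities of $\mathcal Q$ form a convex, bounded, weakly\* closed subset of $\mathcal L_q$. This is the setting of [6], where closedness is also used in the weak\* sense.

**(B)** $\Omega\subset\mathbb R^d$ is closed and convex, $\mathcal L$ consists of the continuous functions of at most linear growth, and $\mathcal Q=\{P:W_r(P,P_0)\le\varepsilon\}$ is a Wasserstein ball. Here $\varepsilon>0$, $P_0$ has a finite $r$th moment, and either $r>1$, or $r=1$ and $\Omega$ is compact. Compactness follows from Prokhorov's theorem, lower semicontinuity of $W_r$, and uniform integrability.

Inequalities in $\mathcal L$ hold $P$-a.s. for every $P\in\mathcal Q$. Put $\sigma(V)=\max_{P\in\mathcal Q}\mathbb E_P[V]$ and $\|V\|=\sigma(|V|)$. Fix $Y\in\mathcal L$ and define

$$\rho_\eta(X)=\sigma(Y\wedge\eta-X\wedge\eta),\qquad\eta\in(-\infty,\infty]. \tag{3}$$

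For finite $\eta$ these are the functionals of [6]. They are convex, nonincreasing and 1-Lipschitz for $\|\cdot\|$.

The map $\eta\mapsto X\wedge\eta$ is $\|\cdot\|$-continuous, at $\eta=\infty$ by Dini's theorem. Hence $\mathbb E_P[X\wedge\eta]$ is jointly continuous in $(\eta,P)$, and $\rho_\eta(X)$ is continuous in $\eta$. Thus (1) means that $\rho_\eta(X)\le0$ on $(-\infty,\infty]$.

The *critical level* is

$$\eta_*=\sup\{\eta\in\mathbb R:\ P[Y\ge\eta]=1\text{ for some }P\in\mathcal Q\}\in[-\infty,\sigma(Y)]. \tag{4}$$

**Proposition 1** *If $\eta_*$ is finite, the supremum in (4) is attained, and $\rho_\eta(X)\ge0$ for all $X\in\mathcal L$ and $\eta\le\eta_*$. Every constant $c>\sigma(Y)$ satisfies $\rho_\eta(c)\le0$ for all $\eta$, with strict inequality for $\eta>\eta_*$.*

*Proof* The function $m(\eta)=\min_{P\in\mathcal Q}\mathbb E_P[(\eta-Y)_+]$ is continuous and nondecreasing, so it vanishes exactly for $\eta\le\eta_*$. Always $\rho_\eta(X)\ge-m(\eta)$. For $\eta\le c$ we have $\rho_\eta(c)=-m(\eta)$, and for $\eta>c$ we have $\rho_\eta(c)\le\sigma(Y)-c<0$. □

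The $\chi^2$-divergence of $P_0[\,\cdot\mid Y\ge\eta]$ from $P_0$ is $1/P_0[Y\ge\eta]-1$. This proves the assertion about $\chi^2$-balls in the introduction.

To treat the full and the relaxed constraint together, fix a nonempty closed set $I\subset(-\infty,\infty]$ and put $I_*=I\cap(\eta_*,\infty]$.

**Definition 1** A *centre* is a variable $C\in\mathcal L$ with $\rho_\eta(C)\le0$ on $I$ and $\rho_\eta(C)<0$ on $I_*$. Given a centre, set

$$
\begin{gathered}
\gamma_\eta(X)=\inf\{t>0:\rho_\eta(C+(X-C)/t)\le0\},\\
\gamma(X)=\sup_{\eta\in I}\gamma_\eta(X),\qquad
\tau(X)=\lim_{\theta\downarrow\eta_*}\ \sup_{\eta\in I,\ \eta\le\theta}\gamma_\eta(X),
\end{gathered}\tag{5}
$$

where $\inf\emptyset=\infty$ and $\sup\emptyset=0$. We call $\tau$ the *tail functional*.

Each $\gamma_\eta$ is a Minkowski gauge with origin $C$. Therefore $\gamma_\eta$, $\gamma$ and $\tau$ are nonincreasing, and are sublinear functions of $X-C$. Convexity and continuity of $\rho_\eta$ give two further facts:

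- For $t>0$, we have $\gamma_\eta(X)\le t$ if and only if $\rho_\eta(C+(X-C)/t)\le0$.
- For $\eta\in I_*$, we have $\gamma_\eta(X)<1$ if and only if $\rho_\eta(X)<0$.

In particular, the constraints on $I$ are equivalent to $\gamma(X)\le1$, and they imply $\tau(X)\le1$. If $\inf I>\eta_*$, then $\tau\equiv0$.

We now compute $\tau$. Let $F_2(X;\eta)=\mathbb E[(\eta-X)_+]$, and let $L_X(\alpha)$ be the integral over $(0,\alpha)$ of the quantile function of $X$ under $P_0$.

**Proposition 2** *Let $I=(-\infty,\infty]$, $C=c>\sigma(Y)$ and $\eta_*=-\infty$. Then $\tau$ vanishes on bounded variables, and $\tau(X+V)=\tau(X)$ for bounded $V$. If $\mathcal Q=\{P_0\}$, then*

$$\tau(X)=\limsup_{\alpha\downarrow0}\big(L_X(\alpha)/L_Y(\alpha)\big)_+. \tag{6}$$

*Formula (6) also holds if $P_0\in\mathcal Q$, all members of $\mathcal Q$ have densities in a fixed interval $[l,u]\subset(0,\infty)$, and $F_2(Y;s\eta)/F_2(Y;\eta)\to0$ as $\eta\to-\infty$ for every $s>1$.*

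*Proof* Translate so that $c=0$. This does not affect the tail hypothesis, nor (6), because $L_Y(\alpha)/\alpha\to-\infty$. A bounded variable has no shortfall at low thresholds, so its tail functional is zero. Subadditivity gives $\tau(X+V)=\tau(X)$.

By [16], $F_2(X;\eta)+L_X(\alpha)\ge\alpha\eta$, with equality when $\eta$ is an $\alpha$-quantile of $X$. Using the quantiles of $Y$ in one direction and those of $X$ in the other, we see that $F_2(X;\cdot)\le F_2(Y;\cdot)$ near $-\infty$ if and only if $L_X\ge L_Y$ near $0$. Applying this to $X/t$ proves (6).

In the last case, $P_0\in\mathcal Q$ gives "$\ge$" in (6). Conversely, suppose $F_2(X/t;\cdot)\le F_2(Y;\cdot)$ near $-\infty$, and let $s>1$. For all sufficiently low $\eta$ and all $P\in\mathcal Q$,

$$\mathbb E_P[(\eta-X/(st))_+]\le uF_2(X/t;s\eta)\le uF_2(Y;s\eta)\le lF_2(Y;\eta)\le\mathbb E_P[(\eta-Y)_+].$$

Thus $\tau(X)\le st$. □

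Expression (6) is a one-sided analogue of a familiar seminorm on Marcinkiewicz spaces; see [13] for these spaces.

**Proposition 3** *Let $I=(-\infty,\infty]$, $C=c>\sigma(Y)$ and $\eta_*>-\infty$. Suppose that either*

1. *$\mathcal Q=\{P\ll P_0:\mathbb E[\phi(dP/dP_0)]\le\varepsilon\}$, where $\phi:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous with $\phi(1)=0$; or*
2. *case (B) holds and $Y$ is uniformly continuous.*

*Then, with a $P_0$-essential supremum in the first case,*

$$\tau(X)=\sup_{\omega\in\Omega}\frac{(c-X(\omega))_+}{c-Y(\omega)\wedge\eta_*}. \tag{7}$$

*Proof* Translate so that $c=0$. Then $\eta_*<0$. Suppose $\rho_\eta(X)\le0$ for all $\eta\le\eta_*$, and let $s>1$. For $\eta\le\eta_*/s$ and $P\in\mathcal Q$,

$$\mathbb E_P[(\eta-X/s)_+]\le\mathbb E_P[(s\eta-X)_+]\le\mathbb E_P[(s\eta-Y)_+]\le\mathbb E_P[(\eta-Y)_+].$$

Since $\eta_*/s>\eta_*$, we get $\tau(X)\le s$. By homogeneity, $\tau=\sup_{\eta\le\eta_*}\gamma_\eta$. It remains to show that the constraints with $\eta\le\eta_*$ are equivalent to $X\ge Y\wedge\eta_*$. This inequality clearly implies them. For the converse, choose $P_*\in\mathcal Q$ concentrated on $\{Y\ge\eta_*\}$.

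In case 1, put $V=Y\wedge\eta_*-X\wedge\eta_*$ and $A=\{V\ge0\}\supset\{Y\ge\eta_*\}$. Averaging the density of $P_*$ over $A$ produces $P_0[\,\cdot\mid A]$, which belongs to $\mathcal Q$ by Jensen's inequality. Hence $\mathbb E[V_+]\le0$, as required.

In case 2, fix $\eta<\eta_*$ and an optimal coupling $(\xi_0,\xi)$ of $P_0$ and $P_*$. Move $\xi$ towards $\xi_0$ by the distance $\delta\wedge|\xi-\xi_0|$. For small $\delta>0$, the resulting law $P'$ is concentrated on $\{Y\ge\eta\}$, and $W_r(P',P_0)<\varepsilon$. By convexity of $W_r^r$, for every $\omega$ there is $s\in(0,1)$ with $(1-s)P'+s\delta_\omega\in\mathcal Q$. The variable $V=Y\wedge\eta-X\wedge\eta$ is nonnegative $P'$-a.s., so $\sigma(V)\le0$ forces $V(\omega)\le0$. Now let $\eta\uparrow\eta_*$. □

We return to general $I$ and $C$, and represent $\gamma$ as a maximum over a compact set. As in [6], let $D_\eta(X,\omega)$ be $\{-1\}$, $[-1,0]$ or $\{0\}$ according as $X(\omega)<\eta$, $X(\omega)=\eta$ or $X(\omega)>\eta$. Define

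$$\mathcal K=\{(P,Q):P\in\mathcal Q,\ Q\text{ a measure},\ 0\le Q\le P\}.$$

This set is convex and compact. Indeed, $|\langle Q,V\rangle|\le\|V\|$, so by Tychonoff's theorem it suffices to identify limit points. At a limit point, $P\in\mathcal Q$, and $Q$ and $P-Q$ are positive linear functionals on $\mathcal L$. Both tend to zero along sequences decreasing pointwise to zero. By the Daniell–Stone theorem [8, Sect. 4.5], such functionals are represented by unique measures on $\mathcal F$, and these two measures sum to $P$.

The following identity is a version of the cut representation of shortfalls used in [19]. With $\infty\cdot0=0$,

$$\mathbb E_P[X\wedge\eta]=\min_{0\le Q\le P}\{\eta(1-Q(\Omega))+\langle Q,X\rangle\}. \tag{8}$$

Pointwise minimization shows that $Q$ is a minimizer exactly when $-dQ/dP\in D_\eta(X,\cdot)$ $P$-a.s. Put

$$\beta(\eta,P,Q)=\eta(1-Q(\Omega))+\langle Q,C\rangle-\mathbb E_P[Y\wedge\eta].$$

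Then

$$\rho_\eta(X)=\max_{(P,Q)\in\mathcal K}\{\langle Q,C-X\rangle-\beta(\eta,P,Q)\}. \tag{9}$$

For $\eta\in I_*$ this gives $\beta\ge-\rho_\eta(C)>0$, and consequently

$$\gamma_\eta(X)=\sup\{s\langle Q,C-X\rangle:\ (P,Q)\in\mathcal K,\ 0\le s\le1/\beta(\eta,P,Q)\}. \tag{10}$$

Let $T$ be the set of all $(\eta,P,Q,s)\in I_*\times\mathcal K\times[0,\infty)$ with $s\le1/\beta(\eta,P,Q)$, and let $T_\theta=T\cap\{\eta\ge\theta\}$.

**Lemma 1** *The sets $T_\theta$, $\theta>\eta_*$, are compact, and $T$ is locally compact. Let $\bar T=T\cup\{*\}$ be its one-point compactification, with $*$ isolated if $T$ is compact. For $\tau(X)<\infty$ define*

$$h_X(\eta,P,Q,s)=s\langle Q,C-X\rangle,\qquad h_X(*)=\tau(X).$$

*Then $h_X$ is upper semicontinuous on $\bar T$, it is convex and nonincreasing in $X$, and $\gamma(X)=\max_{\bar T}h_X<\infty$. In particular, $\gamma(X)<1$ if and only if $\tau(X)<1$ and $\rho_\eta(X)<0$ on $I_*$.*

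*Proof* The term $\eta(1-Q(\Omega))$ is lower semicontinuous, also at $\eta=\infty$, and the other terms of $\beta$ are continuous. Thus $1/\beta$ is finite and upper semicontinuous. It is therefore bounded on the compact set $(I\cap[\theta,\infty])\times\mathcal K$, and $T_\theta$ is compact. Every point of $T$ has some $T_\theta$ as a neighbourhood.

The function $h_X$ is continuous on $T$. On the neighbourhood $\bar T\setminus T_\theta$ of $*$, it is at most $\sup_{\eta\in I,\eta\le\theta}\gamma_\eta(X)$, by (10). This bound decreases to $h_X(*)$, so $h_X$ is upper semicontinuous and attains its maximum.

By (10), the maximum is the larger of $\tau(X)$ and $\sup_{I_*}\gamma_\eta(X)$. It equals $\gamma(X)$, because $\gamma_\eta\le\tau\le\gamma$ for $\eta\in I\setminus I_*$. The last assertion follows from attainment. Convexity and monotonicity are immediate. □

**Definition 2** Let $\gamma(\hat X)\le1$. A *multiplier at $\hat X$* consists of

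- a number $\kappa\ge0$;
- a nonnegative Borel measure $\nu$ on $I_*$, finite on $I\cap[\theta,\infty]$ for every $\theta>\eta_*$;
- measures $P_\eta\in\mathcal Q$ and measurable selections $\lambda_\eta(\cdot)\in D_\eta(\hat X,\cdot)$, such that $\mathbb E_{P_\eta}[V]$ and $\mathbb E_{P_\eta}[\lambda_\eta V]$ are $\nu$-measurable in $\eta$ for every $V\in\mathcal L$.

We require the complementarity conditions

$$\mathbb E_{P_\eta}[\hat X\wedge\eta]=\mathbb E_{P_\eta}[Y\wedge\eta]\quad\nu\text{-a.e.},\qquad\kappa(\tau(\hat X)-1)=0, \tag{11}$$

and finiteness of the *size*

$$M=\kappa+\int_{I_*}\mathbb E_{P_\eta}[\lambda_\eta(\hat X-C)]\,\nu(d\eta). \tag{12}$$

For a multiplier and for $X$ with $\tau(X)<\infty$, write

$$\Lambda(X)=\int_{I_*}\mathbb E_{P_\eta}[\lambda_\eta(X-\hat X)]\,\nu(d\eta)+\kappa(\tau(X)-1). \tag{13}$$

To see that these integrals make sense, put $Q_\eta=-\lambda_\eta P_\eta$. By (8) and (11), the integrand in (12) equals $\beta_\eta=\beta(\eta,P_\eta,Q_\eta)>0$ almost everywhere. The integrand in (13) is $\langle Q_\eta,C-X\rangle-\beta_\eta$, which is at most $(\gamma(X)-1)\beta_\eta$ by (10). Thus $\Lambda(X)$ is well defined in $[-\infty,\infty)$, and

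$$\Lambda(\hat X)=0,\qquad\Lambda(X)\le M(\gamma(X)-1). \tag{14}$$

**Lemma 2** *Let $\gamma(\hat X)\le1$, and let $\pi$ be a finite nonnegative Radon measure on $\bar T$ concentrated on $\{h_{\hat X}=1\}$. There is a multiplier at $\hat X$ of size $\pi(\bar T)$ such that $\Lambda(X)=\int(h_X-1)\,d\pi$ whenever $\tau(X)<\infty$. Here $\kappa=\pi(\{*\})$, and $\nu$ is the $\eta$-marginal of the measure $s\,\pi|_T$.*

*Proof* Define $\kappa$ and $\nu$ as stated. Then $\kappa(\tau(\hat X)-1)=0$, and $\nu$ has the required finiteness because $s$ is bounded on each $T_\theta$.

At a point of $T$ with $h_{\hat X}=1$ we have $s>0$ and $\langle Q,C-\hat X\rangle=1/s\ge\beta$. By (9) and $\rho_\eta(\hat X)\le0$, equality holds. Hence, $\pi$-a.e. on $T$,

$$\mathbb E_P[Y\wedge\eta]=\eta(1-Q(\Omega))+\langle Q,\hat X\rangle. \tag{15}$$

If $\nu=0$, then $\pi(T)=0$ and we are done. Otherwise, we average $(P,Q)$ for fixed $\eta$.

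For a bounded Borel function $F$ on $T$, let $\bar F\in\mathcal L_\infty(\nu)$ be the density, with respect to $\nu$, of the $\eta$-marginal of $Fs\,\pi|_T$. The lifting theorem [12] states that, for a nonzero complete $\sigma$-finite measure, one can select representatives of the classes in $\mathcal L_\infty$ by a positive linear map that preserves constants. Apply it to the completion of $\nu$. Then, for every $\eta$, the functional $F\mapsto\bar F(\eta)$ is positive and linear and preserves constants.

Taking $F=\langle P,V\rangle$ and $F=\langle Q,V\rangle$ defines linear functionals $P_\eta$ and $Q_\eta$ of $V\in\mathcal L$, measurable in $\eta$. They satisfy

$$\langle P_\eta,V\rangle+\langle Q_\eta,W\rangle\le\max_{(P,Q)\in\mathcal K}\{\langle P,V\rangle+\langle Q,W\rangle\}\qquad\forall\,V,W\in\mathcal L.$$

Since $\mathcal K$ is convex and compact, the separation theorem gives $(P_\eta,Q_\eta)\in\mathcal K$.

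Equation (15) passes to $(P_\eta,Q_\eta)$ for $\nu$-a.e. $\eta$. On bounded intervals this follows by approximating $\eta\mapsto Y\wedge\eta$ by step functions, uniformly in $\|\cdot\|$. At $\eta=\infty$, (15) consists of the two affine equations $Q(\Omega)=1$ and $\langle P,Y\rangle=\langle Q,\hat X\rangle$. By (8) and feasibility,

$$\mathbb E_{P_\eta}[Y\wedge\eta]=\eta(1-Q_\eta(\Omega))+\langle Q_\eta,\hat X\rangle\ge\mathbb E_{P_\eta}[\hat X\wedge\eta]\ge\mathbb E_{P_\eta}[Y\wedge\eta].$$

Equality holds throughout. This proves (11), and shows that $\lambda_\eta=-dQ_\eta/dP_\eta$ has a version in $D_\eta(\hat X,\cdot)$. On the exceptional $\nu$-null set choose any selection.

By construction,

$$\int_{T_\theta}s\langle Q,V\rangle\,d\pi=\int_{\eta\ge\theta}\langle Q_\eta,V\rangle\,\nu(d\eta).$$

Taking $V=C-\hat X$ and letting $\theta\downarrow\eta_*$ gives $M=\pi(\bar T)$. For $V=\hat X-X$, the left integrand equals $h_X-1$ almost everywhere, and both integrands have integrable positive parts. Letting $\theta\downarrow\eta_*$ gives the formula for $\Lambda$. □

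## 3 The optimization problem with unrestricted dominance constraints

Let $Z_0$ be a convex subset of a Banach space $\mathcal Z$, and let $G:Z_0\to\mathcal L$ and $H:Z_0\to\mathcal L_p$. Let $\varphi:\mathcal L_p\to\mathbb R$ be convex and nonincreasing, and hence continuous [20, Prop. 3.1]. We study

$$\text{minimize }\ f(z)=\varphi(H(z))\quad\text{subject to}\quad\rho_\eta(G(z))\le0\ \ (\eta\in I),\quad z\in Z_0. \tag{16}$$

For $I=(-\infty,\infty]$ this is (2), and for $I=[a,b]$ it is the problem analyzed in [6]. Any real objective $f$ is covered by taking $H=-f$ and $\varphi=-\mathbb E$.

The rule of [6] uses only the integral term of (13). Two examples show that it fails for (2), whatever measure on the thresholds is allowed.

**Example 1** Take any $Y$ and $\mathcal Q$ with $\eta_*=-\infty$. Minimize $-z$ over $[0,2]$ subject to $zY+1\succeq^{\mathcal Q}_{(2)}Y$. If $z>1$ and $\eta\le-1/(z-1)$, the shortfall of $zY+1$ is at least that of $Y$, and is larger on $\{Y<\eta\}$. The solution is therefore $\hat z=1$. Every $P\in\mathcal Q$ charges every set $\{Y<\eta\}$, so $\rho_\eta(Y+1)<0$ for all $\eta$. Complementarity forces $\nu=0$, but $\hat z$ does not minimize $-z$ on $[0,2]$.

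**Example 2** Let $\mathcal Q=\{P_0\}$ and let $Y$ be uniform on $[0,1]$. Minimize $-z$ over $[-1,1]$ subject to $2Y-z\succeq^{\mathcal Q}_{(2)}Y$. The solution is $\hat z=0$. Thresholds $\eta>0$ are inactive, and $\lambda_\eta=0$ a.s. for $\eta\le0$. The integral term vanishes again.

Problem (2) is a semi-infinite program with a noncompact index set. General theories for such programs are given in [3, 4, 15]. The Karush–Kuhn–Tucker conditions of [4, Prop. 17] require the supremum of the constraint functions to be negative at some point. Here this is impossible, because $\rho_\eta(X)\to0$ as $\eta\to-\infty$ for every $X$.

We take from Correa, Hantoute and López [4] the idea of compactifying the index set and assigning an upper limit to the new point. For the functions $\rho_\eta$, the limit at $-\infty$ is zero and carries no information. The normalization (5) and the cut at $\eta_*$ produce a useful limit. The term $\kappa\tau$ plays the role of the singular multipliers of Rockafellar and Wets [18]. For a single measure, a scalarization of dominance by translations, rather than dilations, appears in [2].

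## 4 Multiplier rule: convex case

In this section $G$ and $H$ are concave. Fix a centre $C$, and put

$$Z_\tau=\{z\in Z_0:\tau(G(z))<\infty\},\qquad v(t)=\inf\{f(z):z\in Z_0,\ \gamma(G(z))\le t\}.$$

The set $Z_\tau$ is convex and contains all feasible points.

**Definition 3** Problem (16) satisfies the *strict dominance condition with centre $C$* if some $\tilde z\in Z_0$ has $\rho_\eta(G(\tilde z))<0$ for all $\eta\in I_*$ and $\tau(G(\tilde z))<1$.

If a feasible $\tilde z$ satisfies the inequalities strictly on $I_*$, the condition holds with $C=G(\tilde z)$, because $\tau(C)=0$. No margin uniform in $\eta$ and no further tail assumption is then needed.

For problem (2), this is the case whenever $G(\tilde z)\succeq^{\mathcal Q}_{(2)}Y+\delta$ for some $\delta>0$. Among the translates of a benchmark for which (2) is feasible, the condition therefore holds, with a suitable centre, for all except possibly the largest.

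For (2) with a constant centre $c$ and $t>0$, the inequality $\gamma(X)\le t$ means $X\succeq^{\mathcal Q}_{(2)}c+t(Y-c)$. Thus $v(t)$ is the optimal value for a dilated benchmark, and Definition 3 asks for feasibility at some $t<1$.

We need a form of the alternative theorem of Fan, Glicksberg and Hoffman [9]. Its finite-dimensional part is the Helly reduction of semi-infinite programming; see [1]. We include a proof for completeness.

**Lemma 3** *Let $Z$ be a nonempty convex set and $J$ a compact Hausdorff space. Let $g:Z\times J\to\mathbb R$ be convex in $z$ and upper semicontinuous in $j$, with $\max_jg(z,j)\ge0$ for all $z$. Then some Radon probability measure $\mu$ satisfies $\int g(z,\cdot)\,d\mu\ge0$ for all $z\in Z$. If $Z\subset\mathbb R^n$, it can be chosen with at most $n+1$ support points.*

*Proof* The continuous functions that majorize some $g(z,\cdot)$ form a nonempty convex set. It is disjoint from the open cone of strictly negative functions. Separation gives a Radon probability measure with nonnegative integral on this set. The first claim follows, because the integral of an upper semicontinuous function is the infimum of the integrals of its continuous majorants.

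If $Z\subset\mathbb R^n$, exhaust its relative interior by increasing compact convex sets $Z_k$. For fixed $k$, the compact convex sets $\{z\in Z_k:g(z,j)\le-1/k\}$, $j\in J$, have empty intersection. By Helly's theorem, so do some $n+1$ of them. The first claim then gives indices $j_i^k$ and convex weights $\alpha_i^k$ such that

$$\sum_{i=0}^n\alpha_i^kg(z,j_i^k)\ge-1/k\qquad\forall\,z\in Z_k.$$

Pass to a convergent subnet of the weights and indices. By upper semicontinuity, the limiting combination is nonnegative on the relative interior of $Z$. Convexity along segments extends this inequality to $Z$. □

**Theorem 1** *Let $G$ and $H$ be concave, and let $\hat z$ be feasible for (16). Consider the following statement.*

**(R)** *There are $\hat S\in\partial\varphi(H(\hat z))$ and a multiplier $(\kappa,\nu,P_\eta,\lambda_\eta)$ at $G(\hat z)$ such that $\hat z$ solves*

$$\underset{z\in Z_\tau}{\text{minimize}}\ \Big\{\langle\hat S,H(z)\rangle+\int_{I_*}\mathbb E_{P_\eta}\big[\lambda_\eta(G(z)-G(\hat z))\big]\,\nu(d\eta)+\kappa\,\tau(G(z))\Big\}. \tag{17}$$

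1. *Under the strict dominance condition with centre $C$, the point $\hat z$ is optimal if and only if (R) holds.*
2. *Without any constraint qualification, (R) holds if and only if $\hat z$ is optimal and the right derivative of $v$ at $1$ is finite. The possible sizes $M$ are then exactly the elements of $-\partial v(1)$.*
3. *If $\mathcal Z=\mathbb R^n$ in part 1 and $\hat z$ is optimal, the multiplier can be chosen so that $\nu$ has at most $n$ support points, and at most $n-1$ if $\kappa>0$.*

*Proof* *Step 1: a scalar multiplier.* The functions $f$ and $\gamma\circ G$ are convex, so $v$ is convex and nonincreasing. By Lemma 1, $\gamma\circ G$ is finite exactly on $Z_\tau$. For $M\ge0$, the definition of $v$ shows that

$$f(z)+M(\gamma(G(z))-1)\ge f(\hat z)\qquad\forall\,z\in Z_\tau \tag{18}$$

holds if and only if $\hat z$ is optimal and $-M\in\partial v(1)$. When $v(1)$ is finite, $\partial v(1)$ is nonempty exactly when the right derivative is finite.

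Under the strict dominance condition, Lemma 1 gives $t_0=\gamma(G(\tilde z))<1$. If $\hat z$ is optimal, the right derivative is then at least $(v(1)-v(t_0))/(1-t_0)>-\infty$. For parts 1 and 2 it remains to prove that (18) is equivalent to (R) with size $M$.

*Step 2: (R) implies (18).* The subgradient inequality, (17) and (14) give

$$f(z)-f(\hat z)\ge\langle\hat S,H(z)-H(\hat z)\rangle\ge-\Lambda(G(z))\ge-M(\gamma(G(z))-1).$$

*Step 3: construction of the multiplier.* Assume (18). By Lemma 1, we may apply Lemma 3 on $Z_\tau\times\bar T$ to

$$g(z,\cdot)=f(z)-f(\hat z)+M(h_{G(z)}-1).$$

With $\pi=M\mu$ we obtain

$$f(z)-f(\hat z)+\int(h_{G(z)}-1)\,d\pi\ge0\qquad\forall\,z\in Z_\tau. \tag{19}$$

Since $h_{G(\hat z)}\le1$, the choice $z=\hat z$ shows that $\pi$ is concentrated on $\{h_{G(\hat z)}=1\}$. Lemma 2 provides a multiplier of size $M$ for which the integral in (19) is $\Lambda(G(z))$. This function of $z$ is convex, and it is finite by (14) and (19).

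*Step 4: the subgradient.* In $\mathcal L_p\times\mathbb R$, consider the convex sets

$$\{(V,r):r>\varphi(V)-f(\hat z)\},\qquad\{(V,r):V\le H(z),\ r\le-\Lambda(G(z))\text{ for some }z\in Z_\tau\}.$$

They are disjoint, by (19) and the monotonicity of $\varphi$. The first is open and projects onto $\mathcal L_p$. They are therefore separated by the graph of a continuous affine function $\ell$, so that

$$\ell\le\varphi-f(\hat z),\qquad\ell(H(z))\ge-\Lambda(G(z))\quad\forall\,z\in Z_\tau.$$

At $\hat z$ these inequalities give $\ell(H(\hat z))=0$. Hence $\ell(V)=\langle\hat S,V-H(\hat z)\rangle$ with $\hat S\in\partial\varphi(H(\hat z))$, and $\hat z$ solves (17).

*Step 5: finite dimension.* Add an isolated point $o$ to $\bar T$. Put $g(z,o)=f(z)-f(\hat z)$, and $g(z,\cdot)=h_{G(z)}-1$ on $\bar T$. Optimality of $\hat z$ gives $\max g(z,\cdot)\ge0$ on $Z_\tau$. Lemma 3 yields a measure $\mu$ with at most $n+1$ support points. Evaluation at $\tilde z$ shows that $\mu(\{o\})>0$. Thus $\pi=\mu|_{\bar T}/\mu(\{o\})$ satisfies (19) and has at most $n$ support points. Continuing as in Steps 3 and 4 proves part 3. □

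Suppose that $I=[a,b]$ and that the uniform dominance condition of [6] holds, that is, $\max_{\eta\in I}\rho_\eta(G(\tilde z))<0$ for some $\tilde z\in Z_0$. Proposition 1 gives $a>\eta_*$. Then $\tau\equiv0$, $Z_\tau=Z_0$, $\kappa=0$, and $\nu$ is finite. By (11), $P_\eta$ attains the maximum in $\rho_\eta(G(\hat z))$ for $\nu$-a.e. $\eta$. In case (A), part 1 thus reduces to [6, Thm. 1].

The tail term has a familiar meaning in normal models. Let $\mathcal Q=\{P_0\}$, let $G(z)=z^\top\xi$ with $\xi$ normal, and let $Y$ be normal and nondegenerate. For (2) with a constant centre, (6) shows that $\tau(G(z))$ is the ratio of the standard deviations of $G(z)$ and $Y$. If this ratio is one at $\hat z$ and $\mathbb E[G(\hat z)]>\mathbb E[Y]$, no threshold is active. Then $\nu=0$, and for the expected return objective, (17) is the mean–standard deviation rule of portfolio theory.

For Wasserstein balls on compact sets, the tail term becomes a measure on scenarios.

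**Corollary 1** *Consider (2) in case (B) with $\Omega$ compact, and suppose $G(\tilde z)\succeq^{\mathcal Q}_{(2)}Y+\delta$ for some $\tilde z\in Z_0$ and $\delta>0$. Then part 1 of Theorem 1 applies with any constant centre $c>\sigma(Y)$, and $Z_\tau=Z_0$. It remains true with $\kappa\tau(G(z))$ replaced by $-\langle\vartheta,G(z)\rangle$, for some finite nonnegative Borel measure $\vartheta$ on $\{G(\hat z)=Y\wedge\eta_*\}$.*

*Proof* For $t<1$ close to $1$ we have $c+t(Y-c)\le Y+\delta$, so the strict dominance condition holds. By (7), $\tau$ is finite.

Let $\hat z$ be optimal. If $\kappa=0$, take $\vartheta=0$. Otherwise put $w=c-Y\wedge\eta_*$, and let $L(z)$ be the sum of the first two terms of (17) minus its value at $\hat z$. Every point is an atom of some member of $\mathcal Q$, so $G$ is concave pointwise. By (7) and (17), Lemma 3 applies on $\Omega\cup\{o\}$ to

$$g(z,\omega)=L(z)+\kappa\Big(\frac{c-G(z)(\omega)}{w(\omega)}-1\Big),\qquad g(z,o)=L(z)-\kappa.$$

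Evaluation at $\hat z$ shows that $\mu$ is concentrated on $\{G(\hat z)=Y\wedge\eta_*\}$. Take $\vartheta=\kappa\mu/w$.

Conversely, a feasible $z$ satisfies $G(z)\ge Y\wedge\eta_*$ by (7), so $\langle\vartheta,G(z)-G(\hat z)\rangle\ge0$. Step 2, with (14) used for $\kappa=0$, then gives $f(z)\ge f(\hat z)$. □

When outcomes can be perturbed freely and $\eta_*=-\infty$, the tail term disappears.

**Corollary 2** *In case (A), let $\eta_*=-\infty$, $I=(-\infty,\infty]$ and $C=c>\sigma(Y)$. An element $\zeta\in\mathcal L_q$ is normal to $\{X:X\succeq^{\mathcal Q}_{(2)}Y\}$ at a point $\hat X$ of this set if and only if, for some multiplier at $\hat X$ with $\kappa=0$,*

$$\langle\zeta,V\rangle=\int\mathbb E_{P_\eta}[\lambda_\eta V]\,\nu(d\eta)\qquad\forall\,V\in\mathcal L_p.$$

*Proof* Sufficiency follows from (14). For necessity, apply Theorem 1 with $Z_0=\mathcal L_p$, $G(z)=z$, $f(z)=-\langle\zeta,z\rangle$ and $\tilde z=c$. Test (17) at $\hat X\pm V$ with $V$ bounded. By Proposition 2 the tail term does not change, which proves the formula for bounded $V$. Monotone convergence, applied to positive and negative parts, extends it to $\mathcal L_p$. Finally, replace $\kappa$ by zero. □

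Infinite measures are needed here. Let $\mathcal Q=\{P_0\}$, $p=2$, and let $\hat X=Y$ be standard normal. The tangent inequality for the utility $-e^{-x}$ shows that $\zeta=-e^{-Y}$ belongs to the normal cone. It is unbounded, whereas a finite $\nu$ would give $|\zeta|\le\nu(I)$.

We next show that the tail constraint is not stronger than necessary. Say that a set $B\subset\mathcal L$ *repairs the rule* if the following holds for every convex problem (2) that satisfies the strict dominance condition with centre $C$. Each solution minimizes the function in (17) over $\{z\in Z_\tau:G(z)\in B\}$, for some $\hat S\in\partial\varphi(H(\hat z))$ and some multiplier with $\kappa=0$.

**Theorem 2** *In case (A), let $\eta_*=-\infty$, $I=(-\infty,\infty]$ and $C=c>\sigma(Y)$. Let $B$ be a convex set that contains every $X\succeq^{\mathcal Q}_{(2)}Y$, and such that $X'\ge X\in B$ implies $X'\in B$. Then $B$ repairs the rule if and only if $B\subset\{\tau\le1\}$.*

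*Proof* On $\{\tau\le1\}$ the term $\kappa(\tau-1)$ is nonpositive, and it vanishes at the solution. Hence sufficiency follows from Theorem 1.

For necessity, translate so that $c=0$, and suppose that $X\in B$ and $1<t<\tau(X)$. We choose numbers $-1=b_1>a_1>b_2>a_2>\cdots$ inductively.

Given $b_n$, the inequality $\tau(X)>t$ provides $\eta\le b_n/t$ and $P\in\mathcal Q$ with

$$\mathbb E_P[(\eta-X/t)_+]>\mathbb E_P[(\eta-Y)_+].$$

By monotone convergence, this remains true for $X_n=X\mathbb 1_{\{a_n\le X<b_n\}}$ if $a_n$ is low enough. Thus $\gamma(X_n)>t$. Since $X_n$ is bounded, $\gamma(X_n)$ is finite by Proposition 2 and Lemma 1. Put

$$W_n=(1-2^{-n})X_n/\gamma(X_n).$$

Then $X_n/t\le W_n\le0$ and $\gamma(W_n)=1-2^{-n}$. It follows that $\delta_n=-\max_{\eta\in[a_n,\infty]}\rho_\eta(W_n)$ is positive. Choose $b_{n+1}<a_n-1$ with $\|X\mathbb 1_{\{X<b_{n+1}\}}\|<\delta_n$, which is possible by Hölder's inequality.

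The $W_n$ have disjoint supports, and $W=\sum_nW_n$ belongs to $\mathcal L_p$. Given $\eta$, let $n$ be the least index with $\eta\ge a_n$. For $j<n$ we have $W_j\ge a_j>\eta$, so deleting these terms does not change $W\wedge\eta$. Therefore

$$\rho_\eta(W)\le\rho_\eta(W_n)+\|X\mathbb 1_{\{X<b_{n+1}\}}\|<0.$$

On the other hand, $\gamma(W)\ge\gamma(W_n)\to1$. Lemma 1 now gives $\tau(W)=\gamma(W)=1$.

Let $\hat X=W+X_+$. Then $\hat X\ge W$, and the two variables have the same negative part. Hence $\rho_\eta(\hat X)<0$ for all $\eta$, and $\tau(\hat X)=\gamma(\hat X)=1$. Moreover, $t\hat X\ge X$, so $t\hat X\in B$.

Minimize $-z$ over $Z_0=[0,t]$ with $G(z)=z\hat X$. All values of $G$ lie in $B$, and $\tilde z=0$ satisfies Definition 3. Since $\gamma(G(z))=z$, the solution is $\hat z=1$. No threshold is active there, so $\nu=0$. As $1$ does not minimize $-z$ on $[0,t]$, the set $B$ does not repair the rule. □

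## 5 Multiplier rule: nonconvex case

We now drop the concavity of $G$ and $H$. Let $\hat z$ be feasible, let $G':\mathcal Z\to\mathcal L$ and $H':\mathcal Z\to\mathcal L_p$ be linear, and put

$$\bar G(z)=G(\hat z)+G'(z-\hat z),\qquad\bar H(z)=H(\hat z)+H'(z-\hat z).$$

The *linearized problem* is (16) with $\bar G,\bar H$ in place of $G,H$. For $z\in Z_0$, write $z_t=\hat z+t(z-\hat z)$ and $R_t=G(z_t)-\bar G(z_t)$. We assume that, for every $z\in Z_0$, as $t\downarrow0$,

$$\|H(z_t)-\bar H(z_t)\|_p=o(t),\qquad\gamma(C+R_t)=o(t). \tag{20}$$

By Lemma 1, the second condition holds if $R_t\ge-o(t)W$ for some $W\ge0$ with $\tau(C-W)<\infty$.

**Theorem 3** *Let $\hat z$ be a local minimum of (16). Assume (20), and assume that the linearized problem satisfies the strict dominance condition with centre $C$. Then (R) holds for the linearized problem. That is, there are $\hat S\in\partial\varphi(H(\hat z))$ and a multiplier at $G(\hat z)$ such that*

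$$\langle\hat S,H'(z-\hat z)\rangle+\int_{I_*}\mathbb E_{P_\eta}[\lambda_\eta G'(z-\hat z)]\,\nu(d\eta)+\kappa\big(\tau(\bar G(z))-1\big)\ge0$$

*for all $z\in Z_0$ with $\tau(\bar G(z))<\infty$.*

*Proof* By Theorem 1, it suffices to show that $\hat z$ solves the linearized problem. Suppose that some $z$ is feasible for it and has $\varphi(\bar H(z))<f(\hat z)$. After moving $z$ slightly towards $\tilde z$, we may also assume $\gamma(\bar G(z))<1$. Sublinearity and (20) give

$$\gamma(G(z_t))\le\gamma(\bar G(z_t))+\gamma(C+R_t)\le1-t\big(1-\gamma(\bar G(z))\big)+o(t).$$

Thus $z_t$ is feasible for (16) when $t>0$ is small. Since $\varphi$ is convex and locally Lipschitz,

$$f(z_t)\le f(\hat z)+t\big(\varphi(\bar H(z))-f(\hat z)\big)+o(t)<f(\hat z)$$

for small $t>0$. This contradicts local optimality. □

Theorem 3 contains [6, Thm. 3]. There, case (A) holds, $I=[a,b]$, and $G,H$ are continuously Fréchet differentiable. The qualification in [6] provides $z_S\in Z_0$ such that every active $\rho_\eta$ has a negative derivative at $G(\hat z)$ in the direction $W=G'(z_S-\hat z)$. The relatively open sets

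$$\{\eta\in[a,b]:\rho_\eta(G(\hat z)+tW)<0\},\qquad0<t\le1,$$

then cover $[a,b]$, and by convexity they grow as $t$ decreases. One of them equals $[a,b]$. Hence $a>\eta_*$, $\tau\equiv0$, and the linearized problem satisfies Definition 3. Condition (20) follows from Hölder's inequality and the bound

$$\gamma(C+R)\le\frac{\|R\|}{\min_{\eta\in[a,b]}(-\rho_\eta(C))}.$$

On the whole line, differentiability in $\mathcal L_p$ cannot replace (20). Let $\mathcal Q=\{P_0\}$, let $Y$ be standard normal, let $W$ be exponentially distributed, and take $C=1$. Minimize $-z$ over $[0,1]$ with the smooth mapping $G(z)=1-z^2W$. By (6), $\tau(G(z))=\infty$ for $z>0$, so $\hat z=0$ is the only feasible point. The linearization $\bar G\equiv1$ satisfies Definition 3, and (11) forces $\nu=0$ and $\kappa=0$. The conclusion of Theorem 3 therefore fails.
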